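# The Lazy Dimension of Exact Posterior Samples in Bayesian Inverse Problems with Sharp Small-Noise Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact posterior sample of a random-series unknown can be stored as finitely many revealed coefficients, with all the others retaining their prior law. We determine how many coefficients such a sample needs. We treat the reaction-coefficient problem on the two-dimensional torus, with uniform coefficients and Gaussian point observations. For general series weights, the least mean number is an explicit $\ell^0$–$\ell^1$ tradeoff, up to constant factors and an additive log-evidence term. For weights asymptotic to a multiple of $\ell^{-s}$, it is asymptotic to $C\sigma^{-2/(2s+1)}$, and we compute $C$. This covers every $s>0$, including weights that are not summable. Revealing the coefficients in order requires at least order $\sigma^{-1/s}$ of them. The optimal sampler instead reveals a random subset of the high modes and uses its own subsampling error as the observation noise. An extremal inequality for the uniform law allows this to be done exactly, at no first-order cost.

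## 1 Introduction

In a function-space inverse problem the unknown is often a random series, and the likelihood depends on all of its coefficients (Stuart, 2010). The usual response is to update finitely many directions and leave the prior in place on the rest. Likelihood-informed subspaces and certified coordinate selection bound the resulting error (Cui et al., 2014; Zahm et al., 2022; Flock et al., 2024). Randomized truncation removes the bias from posterior expectations, but does not produce posterior samples (Agapiou et al., 2018). Retrospective methods generate only those parts of an infinite object that a decision requires (Beskos and Roberts, 2005; Papaspiliopoulos and Roberts, 2008).

Deng and Yang (2026) use retrospective evaluation to sample exactly from the posterior of a reaction coefficient. They thin a prior Poisson process with likelihood coins, and reveal series coefficients in order until a tail enclosure settles each decision. A retained atom then consists of a finite list of coefficients and an untouched prior tail. The posterior is therefore *exactly* a mixture of priors with finitely many coordinates pinned. We ask how few coordinates such a mixture can pin on average. We call this number the lazy dimension $\mathcal N_\sigma$, where $\sigma$ is the noise level. It depends only on the posterior and the series. To our knowledge it has not been studied.

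For weights $\omega_\ell\sim\bar\omega\ell^{-s}$, we prove that

$$
\mathcal N_\sigma\sim(2s+1)\left(\frac{(s+1)\Gamma(y)}{s(2s+1)}\right)^{\frac{2s+2}{2s+1}}\left(\frac{\bar\omega^2}{48\pi^2\sigma^2}\right)^{\frac1{2s+1}},\qquad \sigma\downarrow0. \tag{1.1}
$$

Here $\Gamma(y)$ is an explicit function of the data and the sensors. For one sensor at the origin it equals $y^{1/(s+1)}$. The enclosure of Deng and Yang requires $s>1$, and their bound on the mean number of inspected coefficients is finite only for $s>2$. Formula (1.1) holds for all $s>0$. Its order is that of the index at which the *root-mean-square* effect of the tail falls to $\sigma$. We show that rules which reveal a prefix are governed instead by the *worst-case* effect of the tail.

The constant comes from survey sampling. Suppose coefficient $\ell$ has effect $h_\ell\xi_\ell$ on the observations and is revealed with probability $\varrho_\ell$. The estimator of Horvitz and Thompson (1952) then has prior-averaged error covariance $\frac13\sum_\ell(\varrho_\ell^{-1}-1)h_\ell h_\ell^\top$. Formula (1.1) is the value of the limiting problem of minimizing $\sum_\ell\varrho_\ell$ while keeping this covariance below $\sigma^2I$.

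Both directions need more than this variance calculation. The lower bound is an analogue of the bound of Godambe and Joshi (1965), and is related to revealment inequalities (Schramm and Steif, 2010). However, it must hold for fixed data, for a nonlinear forward map, and for mixtures that come from no sampling design. The upper bound treats model error as noise, as Kaipio and Somersalo (2007) do approximately. Here the error must be made exactly Gaussian for every coefficient sequence, including atypical ones.

**Contributions and scope.** The main results are Theorem 5.1, for general weights, and Theorem 5.4, which is (1.1). We count the distinct coefficients revealed in a retained atom. Computation with those coefficients, including solving the PDE with finitely many modes, is not charged. The lower bounds are thus valid whatever the computing power, and the upper bounds make no claim about running time. The paper contains no numerical experiments.

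Section 2 defines lazy atoms and proves the basic lower bound. Section 3 builds likelihood coins from exact data simulators. Section 4 supplies the PDE estimates, Section 5 derives the small-noise laws, and Section 6 concludes.

## 2 Lazy atoms and exponential tilting

This section does not use the PDE. Let $U$ be the uniform law on $[-1,1]$ and let $\pi_0=U^{\otimes\mathbb N}$. Let $p:[-1,1]^{\mathbb N}\to\mathbb R^J$ and its partial derivatives be continuous in the product topology. For fixed data $y$, put

$$
L(\xi)=e^{-|p(\xi)-y|^2/(2\sigma^2)},\qquad Z=\int L\,d\pi_0,\qquad d\mu^y=\frac LZ\,d\pi_0,\qquad Q_\sigma=\int\frac{|p-y|^2}{\sigma^2}\,d\mu^y .
$$

Nonnegativity of the relative entropy of $\mu^y$ with respect to $\pi_0$ gives $Q_\sigma\le2\log(1/Z)$.

### 2.1 Lazy representations of a posterior

**Definition 2.1 (Lazy atom).** A lazy atom is a random pair $(S,\xi)$ such that $S\subset\mathbb N$ is finite, $\xi\sim\mu^y$, and, given $(S,\xi_S)$, the coordinates outside $S$ are independent with law $U$. The lazy dimension is $\mathcal N_\sigma=\inf\mathbb E|S|$, taken over all lazy atoms.

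Equivalently, a lazy atom is a decomposition

$$
L=\sum_{A\text{ finite}}L_A(\xi_A)\quad\text{a.e.},\qquad L_A\ge0, \tag{2.1}
$$

in which $L_A/Z$ is the density of $\xi$ on the event $\{S=A\}$. Such sums are called conical juntas in complexity theory (Göös et al., 2016). Adding a deterministic finite set to $S$ gives another lazy atom.

**Lemma 2.2.** Suppose a randomized algorithm reveals coordinates adaptively, halts almost surely, and accepts with probability $cL(\xi)$ for a constant $c>0$. Run it on a prior draw and let $S$ be the revealed set. Conditional on acceptance, $(S,\xi)$ is a lazy atom.

*Proof.* The probability of revealing exactly $A$ and accepting depends only on $\xi_A$. These probabilities sum to $cL(\xi)$, which gives (2.1). ∎

The sampler of Deng and Yang is of this form. Conversely, any such algorithm can serve as the likelihood coin in their Poisson thinning theorem (their Theorem 2.2).

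### 2.2 A lower bound for every representation

Unrevealed coordinates can be tilted at a known entropy cost, whereas the Gaussian likelihood limits how far $p$ can move. The next inequality compares the two effects. Write

$$
\Lambda(a)=\log\int e^{ax}\,dU(x)=\log\frac{\sinh a}{a},\qquad \frac{a^2}6-\frac{a^4}{180}\le\Lambda(a)\le\frac{a^2}6 .
$$

The bounds follow from the product formula for $\sinh$.

**Proposition 2.3 (Tilting inequality).** Let $(S,\xi)$ be a lazy atom. Fix a finite set $\mathcal I\subset\mathbb N$, a vector $\theta\in\mathbb R^J$, and real numbers $a_\ell,c_\ell$ for $\ell\in\mathcal I$. Put

$$
m_\ell=\inf_{\xi':\,\xi'_S=\xi_S}\Lambda'(a_\ell)\{\theta\cdot\partial_\ell p(\xi')+c_\ell-a_\ell\}.
$$

Then

$$
\mathbb E\sum_{\ell\in\mathcal I\setminus S}\{\Lambda(a_\ell)+m_\ell\}\le\sum_{\ell\in\mathcal I}\Lambda(c_\ell)+\frac{\sigma^2|\theta|^2}2+\log\frac1Z . \tag{2.2}
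$$

*Proof.* Let $F=\theta\cdot(p-y)+\sum_{\mathcal I}c_\ell\xi_\ell$. Since $Le^{\pm\theta\cdot(p-y)}\le e^{\sigma^2|\theta|^2/2}$, both $\log\mathbb Ee^{F}$ and $\log\mathbb Ee^{-F}$ are at most the right side of (2.2).

Condition on $\mathcal F=\sigma(S,\xi_S)$. For each $\ell\in\mathcal I\setminus S$ in turn, replace the law $U$ of $\xi_\ell$ by $e^{a_\ell x-\Lambda(a_\ell)}dU$. This costs relative entropy $a_\ell\Lambda'(a_\ell)-\Lambda(a_\ell)$. The old distribution function minus the new one has constant sign and integral $\Lambda'(a_\ell)$. Integration by parts therefore shows that the mean of $F$ increases by at least $\inf_{\xi'}\Lambda'(a_\ell)\partial_\ell F(\xi')$. The Gibbs variational inequality gives

$$
\log\mathbb E[e^F\mid\mathcal F]\ge\mathbb E[F\mid\mathcal F]+\sum_{\ell\in\mathcal I\setminus S}\{\Lambda(a_\ell)+m_\ell\}.
$$

By Jensen's inequality, $\log\mathbb Ee^F$ is at least $\mathbb EF$ plus the left side of (2.2). Changing the signs of $\theta$, $a$ and $c$ changes the sign of $F$ and preserves $\Lambda(a_\ell)$ and $m_\ell$. Averaging the two inequalities proves the claim. ∎

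## 3 Likelihood coins from exact data simulators

A *simulator* of $\mathcal N(f(\xi),\Sigma)$ is an algorithm that reveals coordinates, halts almost surely, and has exactly this output law for every $\xi$. Independent simulators can be added. If $Y$ simulates $\mathcal N(p(\xi),(1-\varepsilon)\sigma^2I)$, then

$$
\mathbb E_\xi\,e^{-|Y-y|^2/(2\varepsilon\sigma^2)}=\varepsilon^{J/2}L(\xi). \tag{3.1}
$$

Accepting with probability $e^{-|Y-y|^2/(2\varepsilon\sigma^2)}$ thus gives a coin as in Lemma 2.2. This is the observation of Wilkinson (2013) on approximate Bayesian computation. We need two simulators. The first is general and loses a constant factor. The second handles sums and is sharp.

### 3.1 Absolutely convergent polynomial series

For a nonempty word $w=(\ell_1,\dots,\ell_n)$, write $|w|=n$ and $\xi^w=\xi_{\ell_1}\cdots\xi_{\ell_n}$. For a series $f=\sum_wc_w\xi^w$ with $c_w\in\mathbb R^J$, put $\|f\|_*=\sum_w2^{|w|}|c_w|$. The following construction uses the Poisson rejection step of Beskos and Roberts (2005), in the form given by Chen et al. (2026, Algorithm 1).

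**Lemma 3.1.** There is an absolute constant $c_0>0$ with the following property. If $\|f\|_*<\infty$ and $v>0$, then $\mathcal N(f(\xi),vI)$ has a simulator whose number $N$ of reveals satisfies, for every $\xi$,

$$
\log\mathbb E_\xi e^{c_0N}\le J\bigl(1+\|f\|_*^2/v\bigr).
$$

*Proof.* Treating components independently, we may assume $J=1$ and $A=\|f\|_*>0$. Select $w$ with probability $|c_w|/A$ and set $X=\operatorname{sgn}(c_w)\xi^w$. With the remaining probability set $X=0$. Then $|X|\le1$ and $\mathbb EX=m:=f(\xi)/A$. The cost $D$ of generating $X$ satisfies $\mathbb E2^D\le2$.

In one round, draw $z$ with density proportional to $e^{|z|-z^2/2}$, and generate a $\operatorname{Poisson}(2|z|)$ number of copies of $X$. Each copy vetoes $z$ with probability $(1-X\operatorname{sgn}z)/2$. The probability of no veto is $e^{-|z|+zm}$, so the first surviving $z$ has law $\mathcal N(m,1)$.

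A round succeeds with probability bounded below by an absolute constant. Its cost $R$ satisfies $\mathbb E2^R\le\mathbb Ee^{2|z|}<\infty$. Hence, for a small absolute $c_0$, the total cost has exponential moment

$$
\frac{\mathbb E[e^{c_0R};\text{success}]}{1-\mathbb E[e^{c_0R};\text{failure}]}\le e .
$$

Average $\lceil A^2/v\rceil$ independent outputs, multiply by $A$, and add independent Gaussian noise to raise the variance to $v$. ∎

Suppose this simulator is one component of the coin (3.1). For any event $\mathsf A$, Jensen's inequality gives $c_0\mathbb E[N\mid\mathsf A]\le\log\mathbb Ee^{c_0N}-\log\mathbb P(\mathsf A)$. Therefore

$$
\mathbb E_\xi[N\mid\text{accept}]\le C_J\left\{1+\frac{\|f\|_*^2}v+\log\frac1\varepsilon+\frac{|p(\xi)-y|^2}{\sigma^2}\right\}. \tag{3.2}
$$

### 3.2 Exact Gaussian noise from a subsample

We use the norm $\|f\|_{\rm BL}=\max(\|f\|_\infty,\operatorname{Lip}f)$ on $[-1,1]$, and the dual norm on measures.

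**Proposition 3.2 (Subsampling simulator).** Fix $\varrho,\eta\in(0,1)$ and put $\tau=(1-\varrho)/\varrho$. There is $\delta>0$ such that, for all large $n$, the law

$$
\mathcal N\Bigl(\sum_{\ell\le n}\xi_\ell,\ (1+2\eta)\frac{n\tau}3\Bigr)
$$

has a simulator that reveals only coordinates $\ell\le n$ and has the following property. If the empirical law of $\xi_1,\dots,\xi_n$ is within $\delta/2$ of $U$, it reveals at most $(\varrho+\eta)n$ coordinates with probability at least $1-2\eta$.

*Proof.* Include each index in $S$ independently with probability $\varrho$. Define

$$
X=\frac1\varrho\sum_{\ell\in S}\xi_\ell,\qquad W=\frac{X-\sum_\ell\xi_\ell}{\sqrt{n\tau/3}},\qquad \mathsf G=\Bigl\{\Bigl\|\frac1{n\varrho}\sum_{\ell\in S}\delta_{\xi_\ell}-U\Bigr\|_{\rm BL}\le\delta\Bigr\}.
$$

The event $\mathsf G$ can be checked from $\xi_S$. All estimates below are uniform in $\xi\in[-1,1]^n$.

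*Tails on $\mathsf G$.* Lemma A.2 provides numbers $\kappa_\theta$ and functions $f_\theta$ such that

$$
\varrho e^{\tau\theta x-f_\theta(x)}+(1-\varrho)e^{-\theta x}=e^{\kappa_\theta},\qquad \kappa_\theta+\varrho\int f_\theta\,dU\le\frac{\tau\theta^2}6, \tag{3.3}
$$

with $\|f_\theta\|_{\rm BL}\le C_\varrho\theta^2$ for $|\theta|\le3/(1-\varrho)$. By the first identity and independence,

$$
\mathbb E\exp\Bigl\{\theta\Bigl(X-\sum_\ell\xi_\ell\Bigr)-\sum_{\ell\in S}f_\theta(\xi_\ell)\Bigr\}=e^{n\kappa_\theta}.
$$

On $\mathsf G$, the last sum is at most $n\varrho(\int f_\theta\,dU+C_\varrho\delta\theta^2)$. For small $\delta$ and $|\theta|\le3/(1-\varrho)$, we obtain

$$
\mathbb E\bigl[\mathbf 1_{\mathsf G}\,e^{\theta(X-\sum\xi_\ell)}\bigr]\le e^{(1+\eta/2)n\tau\theta^2/6}.
$$

Because $|X-\sum\xi_\ell|\le n/\varrho$, this range of $\theta$ contains the Chernoff optimizer for every possible deviation. Thus

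$$
\mathbb P(\mathsf G,\ |W|\ge w)\le2e^{-w^2/(2+\eta)},\qquad w\ge0. \tag{3.4}
$$

*Domination.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and set

$$
h_\xi(w)=(1-\eta)\,\mathbb E[\mathbf 1_{\mathsf G}\,\varphi_\eta(w-W)].
$$

We claim that $h_\xi\le\varphi_{1+2\eta}$. For $v=1+3\eta/4$, (3.4) gives $\mathbb E[\mathbf 1_{\mathsf G}e^{W^2/(2v)}]\le C_\eta$. Since $W^2/v+(w-W)^2/\eta\ge w^2/(v+\eta)$ and $v+\eta<1+2\eta$, the claim holds for $|w|\ge R_\eta$. Here $R_\eta$ does not depend on $\delta$ or $n$.

Now let $|w|\le R_\eta$. If $|n^{-1}\sum\xi_\ell^2-1/3|>3\delta$, Chebyshev's inequality gives $\mathbb P(\mathsf G)=O(1/n)$, and the claim holds for large $n$. Otherwise $\operatorname{Var}W=3n^{-1}\sum\xi_\ell^2$ is within $9\delta$ of one, and the Berry–Esseen theorem gives

$$
\mathbb E\varphi_\eta(w-W)\le\varphi_{1+\eta}(w)+C_\eta\delta+o(1).
$$

As $(1-\eta)\varphi_{1+\eta}\le(1-\eta/2)\varphi_{1+2\eta}$, the claim follows by taking $\delta$ small and then $n$ large.

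*The simulator.* Reveal $\xi_S$. If $\mathsf G$ holds, then with probability $1-\eta$ return $X$ plus independent $\mathcal N(0,\eta n\tau/3)$ noise. In all other cases reveal all $n$ coordinates and return $\sum\xi_\ell+\sqrt{n\tau/3}\,W'$, where $W'$ has density proportional to $\varphi_{1+2\eta}-h_\xi$.

The second branch has probability $1-\int h_\xi$, so the output has the required law. If the empirical law is within $\delta/2$ of $U$, then $\mathbb P(\mathsf G)\to1$, by Chebyshev's inequality on a finite net of the BL unit ball. Also $|S|/n\to\varrho$ in probability. This proves the cost statement. ∎

## 4 The reaction-coefficient model

We now specify the forward map. Two estimates are needed: the effect of one high mode, and an absolutely convergent expansion in the unrevealed modes. Working with Fourier coefficients gives both without requiring a bounded potential.

### 4.1 A resolvent class with rough potentials

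Let $k_1,k_2,\dots$ enumerate $(\mathbb Z^2\setminus\{0\})/\pm$ by nondecreasing length, and let $\phi_\ell(x)=\cos(2\pi k_\ell\cdot x)$. For $\lambda>0$, $q_0\ge0$ and weights $\omega_\ell>0$, consider

$$
\Bigl(\lambda+q_0+\sum_\ell\omega_\ell\xi_\ell\phi_\ell-\tfrac12\Delta\Bigr)u_\xi=\lambda\quad\text{on }\mathbb T^2,\qquad p_j(\xi)=u_\xi(x_j). \tag{4.1}
$$

Let $G$ be the Fourier multiplier with symbol $g(m)=(\lambda+q_0+2\pi^2|m|^2)^{-1}$. On the Wiener algebra, with norm $\|v\|=\sum_m|\hat v(m)|$, put $T_\ell v=\omega_\ell G(\phi_\ell v)$ and $T_\xi=\sum_\ell\xi_\ell T_\ell$. We interpret (4.1) as $(I+T_\xi)u_\xi=\lambda g(0)$. Define

$$
\chi_r(m)=\frac12\sum_{\ell>r}\omega_\ell\{g(m+k_\ell)+g(m-k_\ell)\},\qquad \bar\chi_r=\sup_m\chi_r(m).
$$

Then

$$
\sum_{\ell>r}\|T_\ell v\|\le\sum_m\chi_r(m)|\hat v(m)|\le\bar\chi_r\|v\|. \tag{4.2}
$$

**Assumption 4.1.** We have $\bar\chi_r\to0$. For every $\xi$, the operator $I+T_\xi$ is invertible and all $p_j(\xi)$ are positive. The first sensor is $x_1=0$.

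The setting of Deng and Yang has $\sum\omega_\ell<q_0$, and their example has a sensor at the origin. In that case $\bar\chi_0<1$ and $\bar\chi_r\to0$, and positivity follows from the Feynman–Kac formula.

The assumption also allows $\omega_\ell=O(\ell^{-s})$ for any $s>0$. Indeed, Hölder's inequality gives $\bar\chi_r\le\|(\omega_\ell)_{\ell>r}\|_P\|g\|_{P'}$ for finite $P>\max(1,1/s)$. Hence $\bar\chi_r\to0$, and $\bar\chi_0<1/2$ for large $\lambda$. The Neumann series then gives invertibility and positivity.

### 4.2 High-mode sensitivities and tail expansions

For a finite set $H$, let $\xi^H$ be $\xi$ with the coordinates outside $H$ set to zero. Put

$$
b_\ell=\omega_\ell g(k_\ell),\qquad B_H=\sum_{\ell\notin H}b_\ell,\qquad \Phi_\ell=(\phi_\ell(x_j))_{j\le J}.
$$

Note that $\sum b_\ell=\chi_0(0)<\infty$. Unless other dependence is indicated, constants below depend only on the model.

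**Lemma 4.2.** Under Assumption 4.1, uniformly in $\xi$,

$$
\partial_\ell p(\xi)=-b_\ell\{\operatorname{diag}(p(\xi))\Phi_\ell+o(1)\},\qquad \ell\to\infty. \tag{4.3}
$$

There are $r_0$ and $c_1>0$ such that $-\partial_\ell p_1\ge c_1b_\ell$ for $\ell>r_0$. Moreover, if $r\ge r_0$ and $H\supset\{1,\dots,r\}$, then

$$
p(\xi)=p(\xi^H)+\sum_{\ell\notin H}\partial_\ell p(\xi^H)\xi_\ell+f_H(\xi),\qquad \|f_H\|_*\le C\bar\chi_rB_H . \tag{4.4}
$$

Here $f_H$ is a series in the coordinates outside $H$, with coefficients depending on $\xi_H$.

*Proof.* By (4.2), $T_\xi$ is norm-continuous on the compact cube. Hence $\|(I+T_\xi)^{-1}\|\le C_0$, and the functions $u=u_\xi$ form a compact set. Also $\chi_0(m)\to0$ as $|m|\to\infty$. Consequently, uniformly in $\xi$,

$$
\sum_m|\hat u(m)|\,\chi_0(m+k)\to0,\qquad |k|\to\infty. \tag{4.5}
$$

We first show that $\sum_m|\hat u(m)|\,|g(m+k)/g(k)-1|\to0$ uniformly. For $|m|\le|k|/2$, the ratio is at most $4$ and tends to $1$ for each $m$, so compactness handles these terms. Compactness also gives $\sum_{|m|>|k|/2}|\hat u(m)|\to0$. For $|m|>|k|/2$ we have $g(m)\le4g(k)$, and the equation gives

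$$
|\hat u(m)|\le\frac{g(m)}2\sum_\ell\omega_\ell\{|\hat u(m-k_\ell)|+|\hat u(m+k_\ell)|\}.
$$

It follows that

$$
\sum_{|m|>|k|/2}|\hat u(m)|\frac{g(m+k)}{g(k)}\le4\sum_m|\hat u(m)|\chi_0(m+k)\to0 .
$$

This proves that $\|T_\ell u-b_\ell\phi_\ell u\|=o(b_\ell)$.

By (4.2) and (4.5), $\|T_\xi(\phi_\ell u)\|\to0$, so $(I+T_\xi)^{-1}(\phi_\ell u)=\phi_\ell u+o(1)$. Since $\partial_\ell u=-(I+T_\xi)^{-1}T_\ell u$, this proves (4.3). The bound on $\partial_\ell p_1$ follows from $\phi_\ell(x_1)=1$ and $\min p_1>0$.

Finally, put $R=(I+T_{\xi^H})^{-1}$ and expand

$$
u_\xi=\sum_{n\ge0}\Bigl(-R\sum_{\ell\notin H}\xi_\ell T_\ell\Bigr)^nu_{\xi^H}.
$$

Use $\|T_\ell u_{\xi^H}\|\le Cb_\ell$ for the innermost factor and (4.2) for the others. The coefficients of degree $n\ge1$ then have total norm at most $CB_H(C_0\bar\chi_r)^{n-1}$. Enlarge $r_0$ so that $C_0\bar\chi_{r_0}\le1/4$. Summing over $n\ge2$ with weights $2^n$ gives (4.4). ∎

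Expansions of this kind are familiar for parametric elliptic equations (Cohen et al., 2011). What matters here is that their size is controlled by $b_\ell$, which is smaller than $\omega_\ell$ by two derivatives.

## 5 Sharp small-noise laws for the lazy dimension

Assumption 4.1 is in force throughout this section. We first obtain the order of $\mathcal N_\sigma$ and then its leading constant.

### 5.1 General weights and the cost of revealing in order

Define the $\ell^0$–$\ell^1$ tradeoff

$$
K_\sigma=\inf_{H\text{ finite}}\{|H|+B_H^2/\sigma^2\}.
$$

**Theorem 5.1 (Lazy dimension for general weights).** For all $y\in\mathbb R^J$ and $\sigma>0$,

$$
cK_\sigma-C\log(e/Z)\le\mathcal N_\sigma\le CK_\sigma+C\log(e/Z).
$$

More precisely, every finite $H$ satisfies

$$
\mathcal N_\sigma\le|H|+C\bigl(1+B_H^2/\sigma^2+Q_\sigma\bigr). \tag{5.1}
$$

*Proof.* Add $\{1,\dots,r_0\}$ to $H$ and reveal $\xi_H$. By Lemma 4.2, $\|p-p(\xi^H)\|_*\le CB_H$. Apply Lemma 3.1 with $v=\sigma^2/2$, add $p(\xi^H)$, and use (3.1) with $\varepsilon=1/2$. Averaging (3.2) over $\mu^y$ gives (5.1). The upper bound follows from $Q_\sigma\le2\log(1/Z)$.

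For the lower bound, fix $\vartheta>0$ and apply Proposition 2.3 with

$$
\mathcal I=\{r_0+1,\dots,n\},\qquad \theta=(-\vartheta/c_1,0,\dots,0),\qquad a_\ell=1,\qquad c_\ell=(1-\vartheta b_\ell)_+ .
$$

Then $m_\ell\ge0$, and convexity gives $\Lambda(c_\ell)\le c_\ell\Lambda(1)$. Letting $n\to\infty$, we obtain

$$
\mathbb E|S|\ge F(\vartheta)-r_0-C_1\sigma^2\vartheta^2-C\log(1/Z),\qquad F(\vartheta)=\sum_\ell\min(1,\vartheta b_\ell).
$$

The ratio $F(\vartheta)/\vartheta^2$ decreases continuously from infinity to zero. Choose $\vartheta$ with $F(\vartheta)=2C_1\sigma^2\vartheta^2$, and let $H=\{\ell:\vartheta b_\ell\ge1\}$. Then $F(\vartheta)=|H|+\vartheta B_H$, so $K_\sigma\le(1+2C_1)F(\vartheta)$. The lower bound follows. ∎

The finer statements require the data to be fitted at the noise level.

**Assumption 5.2.** For the fixed data $y$, $Q_\sigma$ remains bounded as $\sigma\downarrow0$.

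This is implied by the small-ball law assumed by Deng and Yang. Appendix B shows that it holds for almost every $y$ under the law of $p(\xi)$. It forces $y$ to lie in the range of $p$. Since $\sigma\,\partial_\sigma\log Z=Q_\sigma$, it also gives $\log(1/Z)=O(\log(1/\sigma))$.

**Corollary 5.3.** Let Assumption 5.2 hold and let $\sigma\downarrow0$.

1. If $\omega_\ell=\bar\omega\rho^\ell$ with $0<\rho<1$, then $\mathcal N_\sigma=\#\{\ell:b_\ell\ge\sigma\}+O(1)\sim\log(1/\sigma)/\log(1/\rho)$.
2. If $\omega_\ell\asymp\ell^{-s}$, then $\mathcal N_\sigma\asymp\sigma^{-2/(2s+1)}$. However, for every lazy atom the median of $\max S$ is at least $c_y\sigma^{-1/s}$.

*Proof.* If $\ell>r_0$ is unrevealed, the conditional variance of $p_1$ given $S$ and all other coordinates is at least $c_1^2b_\ell^2/3$. Thus $\mathbb P(\ell\notin S)\le3\sigma^2Q_\sigma/(c_1b_\ell)^2$. For geometric weights, $b_{\ell+1}\le\rho b_\ell$. Summing over $H=\{\ell:b_\ell\ge\sigma\}$ gives the lower bound in part 1, and (5.1) with the same $H$ gives the upper bound.

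In part 2, $b_\ell\asymp\ell^{-s-1}$, so the order of $\mathcal N_\sigma$ follows from Theorem 5.1. For the last claim let $H=\{1,\dots,r\}$ with $r\ge r_0$. The function $\sum_{A\subset H}L_A$ depends only on $\xi_H$ and is at most $L$ almost everywhere. As the other coordinates vary, $p_1$ covers an interval of length at least $2c_1B_H$. By continuity of $L$, it follows that $\sum_{A\subset H}L_A\le e^{-c_1^2B_H^2/(2\sigma^2)}$ almost everywhere.

With posterior probability at least $3/4$ we have $L\ge e^{-2Q_\sigma}$. Therefore

$$
\mathbb P(S\subset H)\le\tfrac14+\exp\{2Q_\sigma-c_1^2B_H^2/(2\sigma^2)\}.
$$

This can reach $1/2$ only if $B_H=O(\sigma)$, and $B_H\asymp r^{-s}$. ∎

Thus a prefix is optimal up to an additive constant for geometric weights. For power-law weights, every prefix rule has the wrong exponent.

### 5.2 The sharp constant for power-law weights

Let $\Theta$ have Haar law on the closure of the subgroup $\{(k\cdot x_j)_{j\le J}:k\in\mathbb Z^2\}$ of $\mathbb T^J$. Put $V=(y_j\cos2\pi\Theta_j)_{j\le J}$ and $|v|_M=(v^\top Mv)^{1/2}$. Define

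$$
\Gamma(y)=\max_{M\succeq0,\ \operatorname{tr}M=1}\mathbb E\,|V|_M^{1/(s+1)} .
$$

**Theorem 5.4 (Sharp lazy dimension).** Suppose that $\omega_\ell\sim\bar\omega\ell^{-s}$ with $\bar\omega,s>0$, and that Assumptions 4.1 and 5.2 hold. Then (1.1) holds. The limit is approached by likelihood coins of the form (3.1).

*Proof.* Put $t=s+1$. Since $|k_\ell|^2\sim2\ell/\pi$, we have $b_\ell\sim(\bar\omega/4\pi)\ell^{-t}$. Define

$$
n=\Bigl(\frac{\bar\omega^2}{48\pi^2\sigma^2}\Bigr)^{1/(2t-1)},\qquad \beta=\frac{\bar\omega}{4\pi}n^{-t},\qquad\text{so that}\qquad \sigma^2=\frac{n\beta^2}3 .
$$

Then $\log(1/Z)=O(\log n)$.

Let $V_\ell=\operatorname{diag}(y)\Phi_\ell$. These vectors lie in the compact set $\mathcal V=\{y_1\}\times\prod_{j>1}[-y_j,y_j]$, which excludes zero. For $x\ne0$ in $\mathbb T^2$, the average of $e^{2\pi ik\cdot x}$ over the lattice points of a growing disc tends to zero. By Weyl's criterion, and because $V_\ell$ is even in $k_\ell$,

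$$
\frac1n\sum_\ell\delta_{(\ell/n,V_\ell)}\longrightarrow dz\otimes\operatorname{Law}(V)\quad\text{vaguely on }(0,\infty)\times\mathcal V. \tag{5.2}
$$

*Step 1: the design problem.* Let $\psi(d)=1-(1-d)_+^2$. For $M\succeq0$, direct integration gives

$$
D(M):=\int_0^\infty\mathbb E\,\psi(z^{-t}|V|_M)\,dz-\operatorname{tr}M=\frac{2t^2\,\mathbb E|V|_M^{1/t}}{(t-1)(2t-1)}-\operatorname{tr}M .
$$

Optimizing over the scale and direction of $M$ yields

$$
\mathcal C:=\max_{M\succeq0}D(M)=(2t-1)\Bigl(\frac{t\,\Gamma(y)}{(t-1)(2t-1)}\Bigr)^{2t/(2t-1)} .
$$

The theorem asserts that $\mathcal N_\sigma/n\to\mathcal C$.

Let $M$ be a maximizer and put $\varrho(z,v)=\min(1,z^{-t}|v|_M)$. Stationarity under scaling of $M$ gives

$$
\mathcal C=\frac t{t-1}\mathbb E|V|_M^{1/t}=\int_0^\infty\mathbb E\varrho(z,V)\,dz .
$$

As a function of $d^2$, $\psi(d)$ is concave with derivative $(1/d-1)_+$. By monotone convergence we may take the one-sided derivative of $D$ at $M$ in any direction $ww^\top$, and this derivative is nonpositive. The first coordinate direction shows that $|V|_M>0$ almost surely. All directions together give

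$$
\Sigma(\varrho):=\int_0^\infty\mathbb E\bigl[(\varrho(z,V)^{-1}-1)z^{-2t}VV^\top\bigr]\,dz\preceq I .
$$

Fix $\varepsilon\in(0,1/8)$. Adding a small multiple of $I$ to $M$ increases $\varrho$ and makes it positive. We then multiply $\varrho^{-1}-1$ by $1-4\varepsilon$. This produces a continuous function $\varrho:(0,\infty)\times\mathcal V\to(0,1]$ with

$$
\Sigma(\varrho)\preceq(1-4\varepsilon)I,\qquad \int_0^\infty\mathbb E\varrho(z,V)\,dz\le\frac{\mathcal C+\varepsilon}{1-4\varepsilon}. \tag{5.3}
$$

*Step 2: the lower bound.* Fix any $M\succ0$, $\eta>0$ and $0<z_0<z_1$. Let $H=\{\ell\le z_0n\}$ and $\mathcal I=\{z_0n<\ell\le z_1n\}$. Given a lazy atom, add $H$ to $S$. This does not change $S\cap\mathcal I$.

For $\zeta\in\{-1,1\}^J$, put $d_\ell=(b_\ell/\beta)|V_\ell|_M$ and apply Proposition 2.3 with

$$
\theta=-\frac\eta\beta M^{1/2}\zeta,\qquad a_\ell=\eta\,\frac{\zeta\cdot M^{1/2}V_\ell}{|V_\ell|_M},\qquad c_\ell=(1-d_\ell)_+a_\ell .
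$$

If $\xi'_S=\xi_S$, then $|p(\xi')-p(\xi)|\le CB_H=o(1)$. The ratios $b_\ell/\beta$ are bounded on $\mathcal I$. Hence (4.3) gives, uniformly for $\ell\in\mathcal I$,

$$
\theta\cdot\partial_\ell p(\xi')=d_\ell a_\ell+O(|p(\xi)-y|)+o(1).
$$

Since $a\Lambda'(a)\ge0$ and $d+(1-d)_+\ge1$, we get $m_\ell\ge-O(|p(\xi)-y|)-o(1)$. By Assumption 5.2, these errors contribute $o(n)$ to (2.2).

Now average (2.2) over uniform $\zeta$. We have

$$
\mathbb E_\zeta a_\ell^2=\eta^2,\qquad \mathbb E_\zeta a_\ell^4\le J\eta^4,\qquad \sigma^2\mathbb E_\zeta|\theta|^2=\eta^2n\operatorname{tr}M/3 .
$$

Using the bounds on $\Lambda$ and dividing by $\eta^2/6$ gives

$$
(1-J\eta^2/30)\,\mathbb E|\mathcal I\setminus S|\le\sum_{\ell\in\mathcal I}(1-d_\ell)_+^2+n\operatorname{tr}M+o(n).
$$

The remainder is uniform over lazy atoms. Subtract from $|\mathcal I|$, use (5.2), and let $\eta\downarrow0$. This yields

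$$
\liminf_{\sigma\downarrow0}\frac{\mathcal N_\sigma}n\ge\int_{z_0}^{z_1}\mathbb E\,\psi(z^{-t}|V|_M)\,dz-\operatorname{tr}M .
$$

Let $z_0\downarrow0$ and $z_1\uparrow\infty$, and take the supremum over $M$. The lower limit is at least $\mathcal C$.

*Step 3: an exact coin.* Use the design (5.3), and take $z_0=\varepsilon$. We will choose $z_1$ large, then $\delta$ small, then $\eta$ small, and finally let $\sigma\downarrow0$.

Partition $(z_0,z_1]\times\mathcal V$ into $m$ cells of diameter at most $\delta$, with boundaries that are null for the limit in (5.2). Choose a point $(z^{(i)},v^{(i)})$ in cell $i$ and let $\varrho_i$ be the value of $\varrho$ there. Let $\mathcal I_i$ be the set of $\ell$ for which $(\ell/n,V_\ell)$ lies in that cell. With $H=\{\ell\le z_0n\}$, write

$$
p(\xi)=p(\xi^H)-\beta\sum_i(z^{(i)})^{-t}v^{(i)}\sum_{\ell\in\mathcal I_i}\xi_\ell+f(\xi). \tag{5.4}
$$

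By (4.4), the series $f$ has three parts:

- The linear terms with $\ell>z_1n$ have norm at most $Cn\beta z_1^{-s}$.
- The errors in the linear coefficients on the cells are controlled by (4.3).
- The nonlinear part has norm $o(n\beta)$.

Thus, with $C'$ depending on $z_0$, $z_1$ and $y$,

$$
\|f\|_*\le Cn\beta\bigl\{z_1^{-s}+C'(\delta+|p(\xi)-y|+o(1))\bigr\}. \tag{5.5}
$$

Reveal $\xi_H$, which determines $p(\xi^H)$ and the coefficients of $f$. Reveal $\mathcal I_i$ completely if $\varrho_i=1$ or if its cell has zero limiting mass. For every other cell, simulate $\sum_{\mathcal I_i}\xi_\ell$ by Proposition 3.2 with parameters $\varrho_i$ and $\eta$. The noise this introduces in (5.4) is exactly Gaussian, with known covariance at most

$$
(1+2\eta)\,\sigma^2\sum_i\frac{|\mathcal I_i|}n(\varrho_i^{-1}-1)(z^{(i)})^{-2t}v^{(i)}v^{(i)\top}\preceq(1-2\varepsilon)\sigma^2I .
$$

The inequality follows from (5.2) and (5.3) when $\delta$ and $\eta$ are small and $n$ is large. Add independent noise to make this covariance equal to $(1-2\varepsilon)\sigma^2I$. Simulate $f$ by Lemma 3.1 with $v=\varepsilon\sigma^2$. The sum simulates $\mathcal N(p(\xi),(1-\varepsilon)\sigma^2I)$. By (3.1) and Lemma 2.2, acceptance produces a lazy atom.

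*Step 4: its cost given acceptance.* The set $H$ costs at most $\varepsilon n$. By (3.2), (5.5) and Assumption 5.2, the mean cost of simulating $f$ is at most

$$
C\varepsilon^{-1}(z_1^{-s}+C'\delta)^2n+o(n).
$$

Choose $z_1$ and then $\delta$ so that this is at most $\varepsilon n+o(n)$.

Let $\mathsf B$ be the event that some subsampled cell uses more than $(\varrho_i+\eta)|\mathcal I_i|$ reveals. Under the prior, all these cells satisfy the empirical-law condition of Proposition 3.2 outside an event of probability $e^{-c'n}$. This follows from Hoeffding's inequality on a finite net. Since $1/Z$ is polynomial in $n$, the exceptional event has posterior probability $o(1)$.

For the remaining $\xi$, we have $\mathbb P_\xi(\mathsf B)\le2m\eta$, while the acceptance probability is $\varepsilon^{J/2}L(\xi)$. Splitting according to whether $|p(\xi)-y|\le R\sigma$ gives

$$
\mathbb P(\mathsf B\mid\text{accept})\le\frac{Q_\sigma}{R^2}+2m\eta\,\varepsilon^{-J/2}e^{R^2/2}+o(1).
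$$

Choose $R$ large and then $\eta$ small, so that this is at most $\varepsilon/z_1+o(1)$.

On $\mathsf B$, the cells cost at most $z_1n$. Off $\mathsf B$, they cost at most $\sum_i(\varrho_i+\eta)|\mathcal I_i|+o(n)$. For small $\delta$ and $\eta$, this is at most $n(\int\mathbb E\varrho\,dz+\varepsilon)+o(n)$. Altogether,

$$
\limsup_{\sigma\downarrow0}\frac{\mathcal N_\sigma}n\le\frac{\mathcal C+\varepsilon}{1-4\varepsilon}+4\varepsilon .
$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

The agreement with a second-moment design problem depends on the prior. To see this, replace $U$ by the law with mass $v/2$ at each of $\pm1$ and the rest at zero. Proposition 2.3 remains valid with the corresponding $\Lambda$. In the proof of Theorem 5.1, take $a_\ell=a$ with $a>0$ and $\Lambda(a)=1$, and take $c_\ell=a-\min(1,\vartheta b_\ell)$. On $[a-1,a]$, $\Lambda'$ is bounded below uniformly in $v$. The lower bound $cK_\sigma-C\log(e/Z)$ therefore holds with constants independent of $v$. The design problem, in contrast, has value of order $v^{1/(2s+1)}K_\sigma$. For small $v$ and polynomially small evidence, exactness thus costs strictly more than the variance predicts. For the uniform law, Lemma A.1 excludes this gap.

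## 6 Conclusion

The finite list stored in an exact posterior atom has a smallest possible mean length, and we have determined it for the reaction-coefficient model. It is governed by the weights after two derivatives of elliptic smoothing, so summability of the original weights is unnecessary. For geometric weights a prefix is essentially optimal. For power-law weights a random subset gives a smaller exponent, and Horvitz–Thompson subsampling with an exact correction attains the leading constant.

We have not determined the constant for other coefficient laws, or the least total work once rejected candidates and arithmetic are charged.

## Appendix A. An entropy inequality for the uniform law

**Lemma A.1.** If $\nu>0$ is a probability density with respect to $U$ and has mean $m$, then $\int\nu^{-1}dU\ge1+3m^2$.

*Proof.* By symmetry assume $m\ge0$. For $0\le a\le1$, we have $\int\sqrt{1+a^2-2ax}\,dU=1+a^2/3$. The Cauchy–Schwarz inequality gives

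$$
(1+a^2/3)^2\le(1+a^2-2am)\int\nu^{-1}dU .
$$

If $m\le1/3$, take $a=3m$. Otherwise take $a=1$ and use $8-9(1-m)(1+3m^2)=(3m-1)^3\ge0$. ∎

**Lemma A.2.** For every real $\theta$ there are $\kappa_\theta$ and $f_\theta$ satisfying (3.3). On each bounded interval of $\theta$, $\|f_\theta\|_{\rm BL}=O(\theta^2)$.

*Proof.* Write $\bar\varrho=1-\varrho$. For $\kappa>|\theta|+\log\bar\varrho$, put

$$
\rho(x)=\frac{\varrho}{1-\bar\varrho e^{-\theta x-\kappa}} .
$$

As $\kappa$ increases, $\int\rho\,dU$ decreases from infinity to $\varrho$, with nonzero derivative. Hence there is a unique $\kappa=\kappa_\theta$ with $\int\rho\,dU=1$. It is smooth and even in $\theta$, and $\kappa_0=0$.

Set $f_\theta=\tau\theta x-\kappa_\theta+\log\rho$. The identity in (3.3) holds by substitution. The function $f_\theta(x)$ is jointly smooth, and both it and its $\theta$-derivative vanish at $\theta=0$. This gives the norm bound.

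Let $\nu=\rho e^{-\theta x-\kappa_\theta}$. Then $\rho=\varrho+\bar\varrho\nu$, so $\nu$ is a probability density. Let $m$ be its mean. Put $\nu_z=1+z(\nu-1)$ and $\mathcal H(z)=\int\nu_z\log\nu_z\,dU$. By Lemma A.1,

$$
\mathcal H''(z)=z^{-2}\Bigl(\int\nu_z^{-1}dU-1\Bigr)\ge3m^2,\qquad 0<z\le1 .
$$

Since $\mathcal H(0)=0$, strong convexity gives

$$
\tfrac32\varrho\bar\varrho m^2\le\bar\varrho\mathcal H(1)-\mathcal H(\bar\varrho)=-\bar\varrho(\theta m+\kappa_\theta)-\varrho\int\log\rho\,dU .
$$

Consequently,

$$
\kappa_\theta+\varrho\int f_\theta\,dU=\bar\varrho\kappa_\theta+\varrho\int\log\rho\,dU\le-\bar\varrho\theta m-\tfrac32\varrho\bar\varrho m^2\le\frac{\tau\theta^2}6 .\qquad∎
$$

## Appendix B. Almost all noise-free data satisfy Assumption 5.2

The solution $u_\xi$ is even, so sensors at $x$ and $-x$ give the same observation. Keep one sensor from each such class, leaving $d$ sensors. By the equidistribution used for (5.2), the limiting average of $\Phi_\ell\Phi_\ell^\top$ is then diagonal with positive entries. Hence there are arbitrarily large indices $\ell_1,\dots,\ell_d$ with $|\det(\Phi_{\ell_1},\dots,\Phi_{\ell_d})|\ge c>0$.

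By (4.3) and positivity of $p$, the Jacobian of $p$ in some such set of coordinates never vanishes. Conditioning on the other coordinates shows that the reduced observation vector has a density on $\mathbb R^d$. By Lebesgue's differentiation theorem, almost every $y$ under the law of $p(\xi)$ satisfies

$$
\pi_0(|p-y|\le r)\sim c_yr^d,\qquad r\downarrow0,
$$

with $c_y>0$. This is the small-ball law of Deng and Yang. Substituting $r=\sigma z$ in the integrals defining $Z$ and $Q_\sigma$, and using dominated convergence, gives $Q_\sigma\to d$. The last step applies equally to any small-ball exponent.
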